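\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\RL}{R_{\mathrm L}}
\newcommand{\Csym}{C_{\mathrm{sym}}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Optimal Computation Codes Behave like Lattices:\\
Exact duality for mismatched Gaussian multiple access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Lim and Gastpar proved that a good code for computing the sum of two
codewords is useless for multiple access at a receiver with matching channel
gains, and that this duality can fail for other gains. We study arbitrary
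gains and arbitrary codes, for two users with equal power $P\ge9$ and unit
noise. In this range the lattice rate $\half\log(\half+P)$ is the optimal
symmetric rate for computing the real sum. We show that a code can attain this
rate and also provide multiple access through a gain matrix $G$ if and only if
the usual sum-rate bound holds and $|v|^2+P|Gv|^2\ge\half+P$ for every nonzero
integer vector $v$. When this condition fails, we bound the rate loss from both
sides, within an absolute constant factor once the loss is at least one nat.
The converse rests on a rigidity theorem: the entropy of every integer
combination of the codewords of an optimal computation code obeys the same
bound as for a random lattice code. We also show that such a code of length $n$
lies, up to $o(n)$ nats, in a coset of a group with $(1+o(1))n$ generators.
\end{abstract}

\begin{IEEEkeywords}
Code duality, compute--forward, multiple access channel, lattice code,
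Diophantine approximation, sums of dilates.
\end{IEEEkeywords}

\section{Introduction}

Consider two senders, each of power $P$, whose codewords reach two receivers:
\begin{align}\label{eq:network}
Y_1=X_1+X_2+Z_1,\qquad
Y_2=G\begin{pmatrix}X_1\\X_2\end{pmatrix}+Z_2 .
\end{align}
Here $G$ is a real matrix with two columns and one row per receive antenna,
and all noise components are independent standard Gaussians. Decoder~1 needs
the sum $X_1+X_2$. Decoder~2 needs both codewords. A single pair of codebooks
has to meet both demands.

Without Decoder~2, this is the basic problem of two-way relaying and
compute--forward, and lattice codes achieve
\[
\RL=\half\log\left(\half+P\right)
\]
per user \cite{WNPS,NG}. Zhu, Lim and Gastpar \cite{ZLG} showed that the second
demand can conflict with the first. If $G$ is a multiple of $(1,1)$, then a
computation code whose sum-rate exceeds the sum capacity of the first channel
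must fail at Decoder~2, however strong the second channel is. They also showed
that for $G$ a multiple of $(1,c)$ with an integer $c\ge2$, there are noise
levels at which one such code serves both decoders. This leaves open which
channels are in conflict with efficient computation.

For lattice and nested linear codes the answer is arithmetic. Their multiple
access rates drop when the ratio of the gains is near a fraction with small
numerator and denominator \cite{OEN,LFPNG,PLFNG}. With gains $(1,c)$, the
scheme used in \cite{ZLG} cannot exceed $\half\log(1+c^2)$ per user. Related
constructions appear in \cite{SK}, and outer bounds for random ensembles of
nested coset codes appear in \cite{SLK}. Results of this kind do not tell us
whether the arithmetic belongs to the network or only to the codes. Indeed, a
Diophantine limitation of lattice compute--forward in a relay network can be
avoided by changing the code \cite{NW}.

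Converses for arbitrary codes have been obtained from sumset inequalities, for
degrees of freedom \cite{EO,WSV} and over finite fields \cite{Sun}. These
inequalities are too coarse to locate a threshold in \eqref{eq:network}. For a
lattice code of rate $R$, the sum of two codewords has entropy $R+\half\log2$
per dimension. From this, bounds of Bukh's type \cite{Bukh} give only
$H(aX_1+bX_2)\le R+O(\log(a^2+b^2))$, and the constant is lost.

In this paper we show that the arithmetic belongs to the network. Our main tool
is that for $P\ge9$, \emph{every} sequence of computation codes with rate $\RL$
per user satisfies
\begin{align}\label{eq:intro}
H(aX_1+bX_2)\le\RL+\left(\half+o(1)\right)\log(a^2+b^2)
\end{align}
per dimension, uniformly over nonzero integers $a,b$. This is the bound that
counting lattice points in a ball would suggest, but no structure is assumed.
It yields the exact set of matrices $G$ for which Decoder~2 can be served at no
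cost in rate. For the remaining $G$, we compare the converse with codes
obtained by projecting lattices of dimension larger than the block length.

Inequality \eqref{eq:intro} may be read as an inverse theorem for Tao's
discrete entropy power inequality \cite{Tao} in growing dimension. Stability of
that inequality has been studied for distributions that are given on a lattice
\cite{GK,Zd}. Here the support is an arbitrary finite subset of $\R^n$, and the
lattice behavior is the conclusion. Combining \eqref{eq:intro} with the theorem
of Gowers, Green, Manners and Tao \cite{GGMT}, we also obtain an algebraic
conclusion: these codes essentially have rank at most $(1+o(1))n$.

Section~\ref{sec:duality} contains the duality theorems.
Section~\ref{sec:rigidity} proves the rigidity theorem on which their converse
depends. Section~\ref{sec:structure} treats algebraic structure, and
Section~\ref{sec:discussions} lists what remains open. Logarithms are natural
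unless a base is shown. \emph{All entropies, mutual informations and
divergences are divided by the block length $n$.} The Euclidean norm is
$|\cdot|$.

\section{Multiple Access and Computation Duality for Arbitrary Gains}
\label{sec:duality}

\begin{definition}[Simultaneous codes]
A code of length $n$ is a pair of finite sets
$\mathcal C_1,\mathcal C_2\subset\R^n$ whose elements satisfy $|x|^2\le nP$.
The inputs $X_1,X_2$ are independent and uniform on these sets. A rate $R$ is
\emph{achievable} if there is a sequence of codes with
$\frac1n\log|\mathcal C_k|\to R$, $k=1,2$, for which $X_1+X_2$ can be decoded
from $Y_1$ and $(X_1,X_2)$ from $Y_2$, both with vanishing average error
probability. The largest achievable rate is denoted by $\Csym$.
\end{definition}

The maximum exists by a diagonal argument. We write
\[
C_2=\half\log\det(I+PG^TG),\qquad Q(v)=|v|^2+P|Gv|^2 .
\]

\subsection{Main results}

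\begin{theorem}[Exact duality]\label{thm:exact}
Let $P\ge9$. Then $\Csym\le\RL$, with equality if and only if
\begin{align}\label{eq:exact}
2\RL\le C_2\qquad\text{and}\qquad
Q(v)\ge\half+P\quad\text{for all }v\in\Z^2\setminus\{0\}.
\end{align}
\end{theorem}

\begin{remark}
The first condition, together with the cases $v=(1,0)$ and $v=(0,1)$, says that
$(\RL,\RL)$ lies in the capacity region of the second channel. All other
constraints are caused by Decoder~1. Only the finitely many $v$ with
$|v|^2<\half+P$ need to be checked.
\end{remark}

To measure the failure of \eqref{eq:exact}, define
\[
\Xi=\max\left\{0,\ \RL-\half C_2,\
\sup_{v\in\Z^2\setminus\{0\}}\frac{\RL-\half\log Q(v)}{1+\log_2|v|^2}\right\}.
\]
Throughout, $\omega(\delta)=K(\delta+\delta^{1/79})$, where $K\ge1$ is a
sufficiently large absolute constant. We have not optimized the exponent.

\begin{theorem}[Cost of duality]\label{thm:cost}
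Let $P\ge9$ and $\Delta=\RL-\Csym$. For every $G$,
\[
0\le\Delta\le\Xi\le\omega(\Delta).
\]
In particular, $\Xi/(2K)\le\Delta\le\Xi$ whenever $\Delta\ge1$.
\end{theorem}

Condition \eqref{eq:exact} is the statement $\Xi=0$, so
Theorem~\ref{thm:exact} follows from Theorem~\ref{thm:cost}.

\subsection{Examples}

In the examples, $P\ge9$ and $Y_2=g(X_1+cX_2)+Z_2$ with $g>0$ and $c\ne0$.

\begin{example}
Let $c=b/a$ in lowest terms. Then $Q(b,-a)=a^2+b^2$ for every $g$. The
constraints from vectors not parallel to $(b,-a)$ hold for large $g$, and so
does the sum-rate constraint. Thus rate $\RL$ is achievable for some $g$
exactly when
\[
\half+P\le a^2+b^2 .
\]
For irrational $c$ it is achievable for all large $g$; see
Table~\ref{tab:examples}. In particular, the limit $\half\log(1+c^2)$ met by
the codes in \cite{ZLG} applies to every optimal computation code.
\end{example}

\begin{example}
For fixed $g$, the conflict occurs on open sets of gains. Every fraction $b/a$
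with $a^2+b^2<\half+P$ excludes rate $\RL$ on the interval
\[
\left|c-\frac ba\right|<\frac{\sqrt{P+1/2-a^2-b^2}}{g|a|\sqrt P}.
\]
\end{example}

\begin{example}
Let $P=100$, $c=4$, and let $g$ be large. In bits, $\RL\approx3.33$, and this
rate is not achievable. The lattice limit is $\half\log_217\approx2.04$,
whereas Theorem~\ref{thm:cost} achieves $3.07$.

For $c=b/a$ in lowest terms, put $q=a^2+b^2$, let $g\to\infty$, and then let
$P\to\infty$. Asymptotically, the fraction of $\RL$ that is lost lies between
$1/(1+K\log q)$ and $1/(1+\log_2q)$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|c}
\hline
gain ratio $c$ & rate $\RL$ is achievable for some $g$\\ \hline
$1$ & never (the case treated in \cite{ZLG})\\
$-1,\ \pm2,\ \pm1/2$ & never\\
$3$ & if and only if $P\le9.5$\\
$3/2$ & if and only if $P\le12.5$\\
$10$ & if and only if $P\le100.5$\\
irrational & always\\ \hline
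\end{tabular}
\caption{Duality for $P\ge9$.}\label{tab:examples}
\end{table}

\subsection{Proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cost}, converse]
Take a sequence of codes achieving $R=\Csym$. By Fano's inequality at
Decoder~1, their deficiency (Definition~\ref{def:deficiency} below) tends to
$\Delta$. Theorem~\ref{thm:rigid} gives $\Delta\ge0$. The usual sum-rate bound
at Decoder~2 gives $\RL-\half C_2\le\Delta$.

Fix $v\in\Z^2\setminus\{0\}$. Put $W=v_2X_1-v_1X_2$ and $V=v_1X_1+v_2X_2$, so
that
\[
(X_1,X_2)=|v|^{-2}\big[(v_1,v_2)V+(v_2,-v_1)W\big].
\]
Given $W$, the output $Y_2$ is equivalent to $|v|^{-2}GvV+Z_2$, and $V$ has
variance at most $P|v|^2$ per dimension. Hence
\begin{align*}
2R&\stackrel{(a)}{\le}H(W)+I(X_1,X_2;Y_2|W)+o(1)\\
&\stackrel{(b)}{\le}R+\left(\half+\omega(\Delta)\right)\log|v|^2
+\half\log\left(1+\frac{P|Gv|^2}{|v|^2}\right)+o(1).
\end{align*}
Step $(a)$ is Fano's inequality at Decoder~2. Step $(b)$ uses the maximum
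entropy bound and Theorem~\ref{thm:rigid}. (If $v_1v_2=0$, then $H(W)\to R$
and the theorem is not needed.) Therefore
\[
\RL-\half\log Q(v)\le\Delta+\omega(\Delta)\log|v|^2
\le\omega(\Delta)\,(1+\log_2|v|^2),
\]
and $\Xi\le\omega(\Delta)$.
\end{IEEEproof}

For achievability we use a lattice in $\R^{n+\ell}$ and transmit only $n$ of
its coordinates. The codebooks are cut-and-project sets \cite{Meyer}. Groups of
rank larger than the ambient dimension are also the basis of real interference
alignment \cite{MGMK}. The analysis is a lattice averaging argument in the
manner of \cite{Loeliger}. For $\ell=0$ it is a version of the joint decoding
analysis in \cite{LFPNG,PLFNG}.

We use the Siegel--Rogers formula \cite{Siegel,Rogers}. Let $\Lambda$ be a
Haar-random lattice of covolume $V_0$ in $\R^N$, $N\ge3$, and let
$r\in\{1,2\}$. Then the expected number of linearly independent $r$-tuples of
lattice vectors in a Borel set $\mathcal E\subset(\R^N)^r$ is
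$\vol(\mathcal E)/V_0^r$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cost}, achievability]
Put $R=\RL-\Xi$ and $\mu=\Xi/\log2$. We may assume $R>0$. By the definition of
$\Xi$,
\begin{align}\label{eq:inner}
2R\le C_2,\qquad R\le\half\log Q(v)+\mu\log|v|^2\quad(v\in\Z^2\setminus\{0\}).
\end{align}
It suffices to achieve each $R'\in(0,R)$. Fix $R''\in(R',R)$ and a small
$\epsilon>0$. Let $\ell=\lceil2\mu n\rceil$ and $N=n+\ell$. We call the first
$n$ coordinates of $\R^N$ visible and the others hidden. Let $\mathcal B_d(p)$
be the ball of radius $\sqrt{dp}$ in $\R^d$, and put
$\mathcal B=\mathcal B_n(P)\times\mathcal B_\ell(P)$.

\emph{Codebooks.} Draw $\Lambda$ with covolume
$V_0=e^{-nR''}\vol(\mathcal B)$. Independently, draw $\tilde X_1,\tilde X_2$
independent and uniform on $\mathcal B$. Given $\Lambda$ and the two cosets
$\tilde X_k+\Lambda$, these points are independent and uniform on the sets
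$\tilde{\mathcal C}_k=(\tilde X_k+\Lambda)\cap\mathcal B$. Integration over a
fundamental domain gives
$\Pr\{|\tilde{\mathcal C}_k|<M\}\le MV_0/\vol(\mathcal B)$, which vanishes for
$M=\lceil e^{nR'}\rceil$. Sender $k$ transmits the visible part $X_k$ of
$\tilde X_k$. The projection is almost surely injective on $\Lambda$, because
its kernel has volume zero. The decoders know $\Lambda$ and the cosets.

\emph{Decoder 1.} It searches the coset $\tilde X_1+\tilde X_2+\Lambda$ for a
unique point in
\[
\left[\tfrac{2P}{1+2P}Y_1+\mathcal B_n\left((1+\epsilon)\tfrac{2P}{1+2P}\right)\right]
\times\mathcal B_\ell\big((1+\epsilon)2P\big).
\]
The true sum lies there with probability tending to one. The region and the
true sum are independent of $\Lambda$. The expected number of other candidates
is therefore
\[
e^{nR''}(1+\epsilon)^{N/2}e^{-n\RL}2^{\ell/2}
=e^{-n(R-R''-O(\epsilon)-o(1))}\to0 .
\]

\emph{Decoder 2.} Let $\hat X_k$ have as visible part the linear MMSE estimate
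of $X_k$ from $Y_2$ for inputs of variance $P$, and let its hidden part be
zero. Put $\mathbf M=P(I+PG^TG)^{-1}$. Let $\mathcal E$ be the set of pairs
$(e_1,e_2)$ such that
\[
w_1e_1+w_2e_2\in\mathcal B_n\big((1+\epsilon)w^T\mathbf Mw\big)
\times\mathcal B_\ell\big((1+\epsilon)P|w|^2\big)\quad\text{for all }w\in\R^2 .
\]
The decoder searches the two cosets for a unique pair in
$(\hat X_1,\hat X_2)+\mathcal E$. The normalized Gram matrices of the visible
and hidden estimation errors converge in probability to $\mathbf M$ and $PI$.
So the true pair qualifies with probability tending to one. Any other candidate
differs from it by a nonzero pair $(\lambda_1,\lambda_2)\in\Lambda^2$.

Taking for $w$ two orthonormal eigenvectors of $\mathbf M$ shows that
$\vol(\mathcal E)\le(1+\epsilon)^Ne^{-nC_2}\vol(\mathcal B)^2$. The expected
number of candidates with $\lambda_1,\lambda_2$ linearly independent is thus at
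most $(1+\epsilon)^Ne^{n(2R''-C_2)}\to0$.

A dependent pair has the form $(v_1\lambda,v_2\lambda)$ with
$v\in\Z^2\setminus\{0\}$ and $\lambda\in\Lambda\setminus\{0\}$. Use
$w=\mathbf M^{-1}v/(v^T\mathbf M^{-1}v)$ on the visible part and $w=v/|v|^2$ on
the hidden part. Both satisfy $w^Tv=1$. Hence $\lambda$ lies in a translate,
not depending on $\Lambda$, of
\[
\mathcal B_n\big((1+\epsilon)P/Q(v)\big)\times
\mathcal B_\ell\big((1+\epsilon)P/|v|^2\big).
\]
The expected number of these candidates is at most
\[
\sum_{v\ne0}e^{nR''}(1+\epsilon)^{N/2}\,Q(v)^{-n/2}\,|v|^{-\ell}.
\]
Each term tends to zero by \eqref{eq:inner}. For large $n$ each term is also at
most $(e^R/|v|)^n$. So the sum tends to zero.

Finally, replace each $\tilde{\mathcal C}_k$ by a uniformly random subset of
$M$ points, whenever both have that many points. This does not change the
average error probability of the decoders above. Some realization gives the
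required code.
\end{IEEEproof}

\section{Rigidity of Computation Codes}\label{sec:rigidity}

Only the first channel appears in this section.

\begin{definition}[Deficiency]\label{def:deficiency}
Let $X_1,X_2$ be independent, finitely supported random vectors in $\R^n$ with
$\E|X_k|^2\le nP$. Put $\bar R=\half(H(X_1)+H(X_2))$. The \emph{deficiency} of
the pair is
\[
\delta=\RL-\bar R+H(X_1+X_2|Y_1).
\]
\end{definition}

\subsection{Main result}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $P\ge9$. Every pair as in Definition~\ref{def:deficiency} has $\delta\ge0$.
Moreover, for all nonzero integers $a$ and $b$,
\[
H(aX_1+bX_2)\le\bar R+\left(\half+\omega(\delta)\right)\log(a^2+b^2).
\]
\end{theorem}

\begin{remark}
The inequality $\delta\ge0$ is what allows us to call codes of rate $\RL$
optimal. Our concern is the second assertion, which describes the cases of near
equality. It is uniform in $n$, $P$, $a$ and $b$.
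\end{remark}

The proof has three steps. First, the codewords of a nearly optimal code look
Gaussian once some noise is added, and adding two of them raises the entropy by
at most about $\half\log2$. Second, this property passes from the codewords to
their sums, so a sum of $k$ codewords has entropy at most about
$\bar R+\half\log k$. Third, such a long sum is almost invariant under adding
one more codeword, and it can be used to absorb $aX_1+bX_2$.

\subsection{Gaussian comparison inequalities}

Write $\langle A,B\rangle=\frac1n\E[A^TB]$ and $\|A\|^2=\langle A,A\rangle$.
The letter $Z$ denotes a standard Gaussian vector independent of everything
else. The vectors to which it is added, and the conditioning variable $T$, take
finitely many values. Define
\[
D_t(A|T)=\half\log(1+t\|A\|^2)-I(A;\sqrt t\,A+Z\,|\,T).
\]
This is the conditional divergence of $\sqrt t\,A+Z$ given $T$ from
$\mathcal N(0,(1+t\|A\|^2)I)$, so it is nonnegative. We omit $T$ when it is
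constant. Clearly $D_t(cA|T)=D_{c^2t}(A|T)$.

We need two standard facts. With $\theta_t=t\|A\|^2/(1+t\|A\|^2)$,
\begin{align}\label{eq:sdpi}
D_s(A|T)\le\frac{\theta_s}{\theta_t}D_t(A|T)\le D_t(A|T)\qquad(s\le t).
\end{align}
To see this, scale both outputs to unit norm and apply the entropy power
inequality in Lieb's form \cite{Lieb},
\begin{align}\label{eq:epi}
h(\sqrt\lambda\,O+\sqrt{1-\lambda}\,O')\ge\lambda h(O)+(1-\lambda)h(O')
\qquad(O,O'\text{ independent}),
\end{align}
with $O'$ standard Gaussian and $\lambda=\theta_s/\theta_t$. Next, if
$A_1,A_2,\dots$ are mutually orthogonal and conditionally independent given
$T$, then
\begin{align}\label{eq:split}
D_t\Big(\sum_ic_iA_i\,\Big|\,T\Big)\le\sum_iD_{t|c|^2}(A_i|T).
\end{align}
This is data processing for divergence, applied to the vectors
$A_i+Z_i/\sqrt{t|c|^2}$.

The next lemma replaces an arbitrary disturbance by Gaussian noise. Comparisons
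with this purpose occur in work on the corner points of the interference
channel \cite{PW,GN}. The form we need is dual to Borell's reverse
hypercontractive inequality.

\begin{lemma}\label{lem:noise}
Let $\langle A,B\rangle=0$, with no independence assumed. If
$\eta=\dfrac{t}{\gamma(1+t\|B\|^2)}<1$, then
\[
D_t(A+B|T)\le D_\gamma(A|T)+\frac{D_t(B|A,T)}{1-\eta}.
\]
\end{lemma}

\begin{IEEEproof}
Put $u=\|B\|^2+1/t$, $s=1/\gamma$ and $\lambda=1-s/u=1-\eta$. Let
$M=A+B+Z/\sqrt t$ and $\mathsf P_uf(x)=\E f(x+\sqrt u\,Z)$. Borell's inequality
\cite{Borell} states that $\exp\E\log\mathsf T_\rho F\ge(\E F^{1-\rho^2})^{1/(1-\rho^2)}$
for positive $F$ on Gaussian space, where $\mathsf T_\rho$ is the
Ornstein--Uhlenbeck operator with correlation $\rho$. With $\rho^2=s/u$ it
gives, for bounded measurable $f$,
\[
\lambda^{-1}\log\mathsf P_ue^{\lambda f}\le\mathsf P_sg,\qquad
g=\log\mathsf P_{u-s}e^f .
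\]
Condition on a value of $T$, and let $\mathrm{KL}$ denote divergence without
normalization. Applying the Donsker--Varadhan inequality twice, we get
\begin{align*}
\E f(M)&\le\lambda^{-1}\E\,\mathrm{KL}\big(P_{M|A}\,\|\,\mathcal N(A,uI)\big)
+\E g(A+\sqrt s\,Z),\\
\E g(A+\sqrt s\,Z)&\le
\mathrm{KL}\big(P_{A+\sqrt sZ}\,\|\,\mathcal N(0,(\|A\|^2+s)I)\big)
+\log\int e^f\,d\mathcal N(0,(\|A\|^2+u)I).
\end{align*}
The norms here remain the unconditional ones. Combine the two lines and take
the supremum over $f$. This bounds the divergence of $M$ from
$\mathcal N(0,(\|A\|^2+u)I)$. Since $\|M\|^2=\|A\|^2+u$, averaging over $T$ and
dividing by $n$ gives the claim.
\end{IEEEproof}

In particular, if $A,B$ are orthogonal and conditionally independent given $T$,
and $t\|B\|^2\ge1$, the choice $\gamma=t$ gives
\begin{align}\label{eq:add}
D_t(A+B|T)\le D_t(A|T)+2D_t(B|T).
\end{align}

\begin{lemma}\label{lem:three}
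Let $X,Y$ be orthogonal and conditionally independent given $T$, with
$\|X\|^2=p>0$ and $\|Y\|^2=1$. Put
\[
S=X+Y,\quad\rho=\frac p{1+p},\quad F_t=D_t(X-\rho S\,|\,S,T),\quad
e=I(X;S|T)-\half\log(1+p).
\]
Then
\begin{align}
D_t(Y|T)&\le e+D_\gamma(S|T)+\frac{t+\rho}{\gamma-t-\rho}\,F_{1/t}
&&(\gamma>t+\rho),\label{eq:a}\\
F_t&\le e+D_\gamma(X|T)+\frac{t+1}{\gamma-t-1}\,D_{1/t}(Y|T)
&&(\gamma>t+1),\label{eq:b}\\
e&\ge-\max\{D_{3+\rho}(X|T),\,D_{3+\rho}(S|T)\}.\label{eq:c}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $V=\sqrt t\,S+X/\sqrt t$ and $M=V+Z$. The coefficients are chosen so that,
for Gaussian inputs, $X$ and $S$ would be independent given $M$. By the chain
rule and $I(X;S|M,T)\ge0$,
\[
I(X;S|T)\ge I(X,S;M|T)-I(S;M|X,T)-I(X;M|S,T).
\]
The three terms on the right are
\[
\half\log(1+\|V\|^2)-D_1(V|T),\qquad\half\log(1+t)-D_t(Y|T),\qquad
\half\log(1+\rho/t)-F_{1/t},
\]
where we used $\|X-\rho S\|^2=\rho$. Since $1+\|V\|^2=(1+p)(1+t)(1+\rho/t)$,
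\begin{align}\label{eq:co}
e\ge D_t(Y|T)+F_{1/t}-D_1(V|T).
\end{align}
Now apply Lemma~\ref{lem:noise} to the two orthogonal decompositions
\[
V=\frac{t+\rho}{\sqrt t}\,S+\frac{X-\rho S}{\sqrt t}
=\frac{t+1}{\sqrt t}\,X+\sqrt t\,Y .
\]
After rescaling $\gamma$, we obtain
\begin{align}
F_{1/t}&\ge\Big(1-\frac{t+\rho}\gamma\Big)\big(D_1(V|T)-D_\gamma(S|T)\big)
&&(\gamma>t+\rho),\label{eq:d1}\\
D_t(Y|T)&\ge\Big(1-\frac{1+1/t}\gamma\Big)\big(D_1(V|T)-D_\gamma(X|T)\big)
&&(\gamma>1+1/t).\label{eq:d2}
\end{align}
Eliminating $D_1(V|T)$ between \eqref{eq:co} and \eqref{eq:d1} gives
\eqref{eq:a}. Doing the same with \eqref{eq:d2}, and replacing $t$ by $1/t$,
gives \eqref{eq:b}. For $t=1$ and $\gamma=3+\rho$, the prefactors in
\eqref{eq:d1} and \eqref{eq:d2} add up to one. Substituting both bounds into
\eqref{eq:co} then gives \eqref{eq:c}.
\end{IEEEproof}

\subsection{Proofs}

Each argument below involves linear combinations of finitely many independent
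vectors of variance at most one per dimension. \emph{We take these vectors to
be orthonormal.} This loses no generality. Our normalized information
quantities do not change if the vectors are translated, or if each is replaced
by a concatenation of the same number of independent copies. So we may make $n$
large, center the vectors, and add mutually orthogonal deterministic offsets
that bring each norm up to one. The norm of a linear combination is then
determined by its coefficients, and the quantities $D_t$ do not depend on these
choices.

\begin{definition}[Tight pairs]
Let $\gamma_0=33/4$. Let $X,Y$ be independent vectors as above, with $S=X+Y$
and $\bar R=\half(H(X)+H(Y))$. Put $\bar e=H(S)-\bar R-\half\log2$. The pair is
\emph{$\beta$-tight} if
\[
\bar e\le\beta,\qquad D_{\gamma_0}(X)\le\beta,\qquad D_{\gamma_0}(Y)\le\beta .
\]
\end{definition}

For any such $X,Y$, write $\bar D_t=\half(D_t(X)+D_t(Y))$ and
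$F_t=D_t(X-S/2\,|\,S)$. Exchanging $X$ and $Y$ leaves $F_t$ unchanged, and the
two values of $e$ in Lemma~\ref{lem:three} have average $\bar e$. Averaging
\eqref{eq:a} and \eqref{eq:b} over this exchange gives
\begin{align}
\bar D_t&\le\bar e+D_9(S)+\frac{t+1/2}{17/2-t}\,F_{1/t}&&(t<17/2),\label{eq:abar}\\
F_t&\le\bar e+\bar D_\gamma+\frac{t+1}{\gamma-t-1}\,\bar D_{1/t}
&&(\gamma>t+1).\label{eq:bbar}
\end{align}

\begin{lemma}\label{lem:base}
If $P\ge9$, then $\delta\ge0$, and the pair
$(X,Y)=(X_1,X_2)/\sqrt P$ is $352\delta$-tight.
\end{lemma}

\begin{IEEEproof}
We have $D_P(S)=\half\log(1+2P)-H(S)+H(S|Y_1)$. Hence $\delta=\bar e+D_P(S)$,
and so $\bar e\le\bar e+D_9(S)\le\delta$. By \eqref{eq:sdpi},
$F_{1/5}\le\frac2{11}F_2$ and $\bar D_{1/2}\le\frac25\bar D_5$. Taking $t=5$ in
\eqref{eq:abar}, and $t=2$, $\gamma=5$ in \eqref{eq:bbar}, we find
\[
\bar D_5\le\delta+\tfrac27F_2,\qquad F_2\le\delta+\tfrac85\bar D_5 .
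\]
Thus $0\le\frac{19}{35}F_2\le\frac{13}5\delta$. This shows that $\delta\ge0$
and $F_2\le5\delta$. Finally, \eqref{eq:abar} with $t=\gamma_0$ gives
$\bar D_{\gamma_0}\le\delta+35F_2\le176\delta$.
\end{IEEEproof}

The next lemma compares sums with the fibers of sums, an idea taken from
\cite[Sec.~4]{GGMT}. What we add is the sharp lower bound \eqref{eq:c} for the
fibers. It prevents the term $\half\log2$ from growing under iteration.

\begin{lemma}\label{lem:double}
Let $(X,Y)$ be $\beta$-tight. Let $(X',Y')$ be an independent copy, and put
$S'=X'+Y'$. Then $(S,S')/\sqrt2$ is $2^7\beta$-tight.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:split}, $D_{\gamma_0}(S/\sqrt2)\le2\beta$. It remains to bound
$H(S+S')-H(S)$.

Inequality \eqref{eq:bbar} with $t=7$ and $\gamma=\gamma_0$ gives
$F_7\le34\beta$. Put
\[
T=(S,S'),\qquad A=\sqrt2\,(X-S/2),\qquad B=\sqrt2\,(Y'-S'/2).
\]
Then $A,B$ are orthonormal and conditionally independent given $T$, and
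$D_{7/2}(A|T)=D_{7/2}(B|T)=F_7$. By \eqref{eq:add}, $D_{7/2}(A+B|T)\le3F_7$. So
\eqref{eq:c} yields
\begin{align}\label{eq:fiber}
I(X;X+Y'|T)=I(A;A+B|T)\ge\half\log2-102\beta .
\end{align}
Each of the pairs $(S,S')$ and $(X+Y',X'+Y)$ has entropy $2H(S)$ and determines
$S+S'$. By submodularity,
\begin{align*}
4H(S)&\ge H(S+S')+H(S,S',X+Y')\\
&=H(S+S')+2H(S)+I(X;X+Y'|T)+H(Y'|S').
\end{align*}
Here $H(Y'|S')=2\bar R-H(S)=H(S)-\log2-2\bar e$. Together with
\eqref{eq:fiber}, this gives $H(S+S')-H(S)\le\half\log2+104\beta$.
\end{IEEEproof}

For a $\beta$-tight pair, let $U_k$ be a sum of $k$ independent copies of $S$,
and put $H_k=H(U_k)$. Let $k$ be a power of two, and let $U_k'$ be an
independent copy of $U_k$. Iterating Lemma~\ref{lem:double} shows that
\begin{align}\label{eq:Utight}
(U_k,U_k')/\sqrt{2k}\quad\text{is $(2k)^7\beta$-tight}.
\end{align}
Consequently
\begin{align}\label{eq:growth}
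H_{2k}-H_k\le\half\log2+(2k)^7\beta,\qquad
H_k\le\bar R+\half\log(2k)+2k^7\beta .
\end{align}
Adding the $2k$ summands of $U_k$ one at a time in \eqref{eq:add} also gives
\begin{align}\label{eq:Usmooth}
D_{\gamma_0}(U_k)\le4k\beta .
\end{align}

\begin{proposition}\label{prop:dilates}
There is an absolute constant $K_0$ such that every $\beta$-tight pair
satisfies, for all nonzero integers $a,b$ and $q=a^2+b^2$,
\[
H(aX+bY)\le\bar R+\left(\half+K_0(\beta+\beta^{1/79})\right)\log q .
\]
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: almost invariance.} For $W$ independent of $U_k$, put
\[
\iota_k(W)=I(W;W+U_k)=H(W+U_k)-H_k .
\]
This is nonincreasing in $k$, by data processing. If the $W_j$ have any joint
distribution, and the $U^{(j)}$ are independent of them and of one another,
then
\begin{align}\label{eq:parallel}
I\big((W_j)_j;(W_j+U^{(j)})_j\big)\le\sum_jI(W_j;W_j+U^{(j)}).
\end{align}
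In particular $\iota_{k+k'}(W+W')\le\iota_k(W)+\iota_{k'}(W')$, even when $W$
and $W'$ are dependent.

Let $k\ge2$ be a power of two. The increments $\iota_j(S)=H_{j+1}-H_j$ are
nonincreasing, so \eqref{eq:growth} gives
\[
\iota_k(X)\le\iota_k(S)\le\frac2k(H_k-H_{k/2})\le\frac1k+2k^6\beta .
\]
For negative signs we use Ruzsa's triangle inequality
$H(A-C)+H(B)\le H(A+B)+H(B+C)$ for independent $A,B,C$ \cite{Tao}. With
$(A,B,C)=(U_{k^2},U_k,X)$ it gives
\[
\iota_{k^2}(-X)\le H_{k^2+k}-H_{k^2}+\iota_k(X)
\le k\,\iota_{k^2}(S)+\iota_k(X)\le\frac2k+4k^{13}\beta .
\]
The same bound holds for $X$, $Y$ and $-Y$. Now let $L\ge8$ be a power of two.
Take $k=L^2$ and $N=2L^5$. For all integers $a',b'$ with $|a'|,|b'|\le L$,
subadditivity gives
\begin{align}\label{eq:digit}
\iota_N(a'X+b'Y)\le\frac4L+8L^{27}\beta .
\end{align}

\emph{Step 2: absorbing a linear combination.} As in \cite{Bukh}, we expand the
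coefficients in digits. Let $W=aX+bY$. Suppose that $m\ge1$,
$L^{m-1}\le\sqrt q$, and
\[
W=\sum_{j=0}^{m-1}L^j(a_jX+b_jY)\qquad\text{with integers }|a_j|,|b_j|\le L .
\]
Let $U^{(0)},U^{(1)},\dots$ be copies of $U_N$, independent of one another and
of $(X,Y)$. Put
\[
\Sigma=\sum_{j=0}^{m-1}L^jU^{(j)},\qquad\kappa=H(U^{(0)}+LU^{(1)})-H_N .
\]
For $m\ge2$, removing the term $U^{(0)}$ lowers $H(\Sigma)$ by
$I(U^{(0)};\Sigma)\le I(U^{(0)};U^{(0)}+LU^{(1)})=\kappa$. By induction,
$H(\Sigma)\le H_N+(m-1)\kappa$. Now \eqref{eq:parallel} and \eqref{eq:digit}
give
\begin{align}\label{eq:upper}
H(\Sigma+W)=H(\Sigma)+I(W;\Sigma+W)
\le H_N+(m-1)\kappa+m\Big(\frac4L+8L^{27}\beta\Big).
\end{align}

For a lower bound, apply \eqref{eq:c} to the pair $(\Sigma,W)/\sqrt q$. As a
combination of the $U^{(j)}$, $X$ and $Y$, the vector $(\Sigma+W)/\sqrt q$ has
coefficients $c$ with $4|c|^2\le4(\frac{64}{63}+1)<\gamma_0$. By
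\eqref{eq:split} and \eqref{eq:Usmooth}, both $D_4((\Sigma+W)/\sqrt q)$ and
$D_4(\Sigma/\sqrt q)$ are at most $6Nm\beta$. Since
$\|\Sigma\|^2\ge2NL^{2(m-1)}$,
\begin{align}\label{eq:lower}
H(\Sigma+W)-H(W)=I(\Sigma;\Sigma+W)
\ge\half\log\frac{2NL^{2(m-1)}}q-6Nm\beta .
\end{align}
Combine \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:growth}, and note that
$2N^7+8L^{27}+6N\le L^{38}$. We obtain
\begin{align}\label{eq:master}
H(W)\le\bar R+\half\log q+(m-1)(\kappa-\log L)+m\Big(\frac4L+L^{38}\beta\Big).
\end{align}

\emph{Step 3: bounding $\kappa$.} For $m=1$, inequality \eqref{eq:master} does
not involve $\kappa$. Apply that case, with coefficients $(1,L)$, to the pair
$(U^{(0)},U^{(1)})/\sqrt{2N}$. This pair is $L^{40}\beta$-tight by
\eqref{eq:Utight}. Hence
\[
\kappa\le\half\log(1+L^2)+\frac4L+L^{78}\beta\le\log L+\frac5L+L^{78}\beta .
\]
Now let $m$ be the number of base-$L$ digits of $\max(|a|,|b|)$. Then
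$L^{m-1}\le\sqrt q$, and $m\le2\log q$ because $q\ge2$. By \eqref{eq:master},
\[
H(W)\le\bar R+\Big(\half+\frac{18}L+4L^{78}\beta\Big)\log q .
\]
Choose $L$ to be the least power of two that is at least
$\max\{8,\beta^{-1/79}\}$. If $\beta=0$, let $L\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
Combine Lemma~\ref{lem:base} and Proposition~\ref{prop:dilates}.
\end{IEEEproof}

\section{Algebraic Structure of Computation Codes}\label{sec:structure}

A lattice code has exponentially many codewords but only $n$ generators. We now
show that nearly optimal codes have approximately the same property. Few
generators alone would say little, since any code with rational coordinates
lies in a lattice. We therefore count the generators that are needed when only
the coincidences among sums are kept.

\begin{definition}[Additive labeling]
An \emph{additive labeling} of $(X_1,X_2)$ is a pair of maps $\xi_1,\xi_2$ from
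their supports to some $\Z^D$ such that $\xi_1(x_1)+\xi_2(x_2)$ depends only on
$x_1+x_2$.
\end{definition}

One example is the inclusion of the codewords in the group that they generate.
If all sums $x_1+x_2$ are distinct, another example sends the codewords to
distinct basis vectors, and its rank is the total number of codewords.

\subsection{Main result}

\begin{theorem}[Rank of computation codes]\label{thm:rank}
For every $\epsilon>0$ there is $\delta_0>0$, independent of $n$ and $P$, with
the following property. Let $P\ge9$, and let $(X_1,X_2)$ have deficiency less
than $\delta_0$. Then for every additive labeling there is a subgroup
$\Gamma\subseteq\Z^D$ of rank at most $(1+\epsilon)n$ such that
\[
H(\xi_k(X_k)\bmod\Gamma)\le\epsilon,\qquad k=1,2 .
\]
\end{theorem}

\begin{remark}
The weak polynomial Freiman--Ruzsa theorem \cite{GMT}, \cite[Thm.~1.3]{GGMT},
applied to a set with doubling $2^{n/2}$, gives dimension $O(n)$ on a fraction
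$e^{-O(n)}$ of the set. Theorem~\ref{thm:rank} gives the rank of a lattice, up
to a factor $1+\epsilon$, at a cost of only $\epsilon n$ nats. The reduction
modulo $2$ in the proof follows \cite{GMT}.
\end{remark}

\subsection{Proof}

For independent $A,B$ in $\mathbb F_2^r$, let
$d[A;B]=H(A+B)-\half H(A)-\half H(B)$. This quantity is nonnegative and
satisfies the triangle inequality. By \cite[Thm.~1.8]{GGMT}, for any $A,B$
there is a subgroup $E$ whose uniform distribution $\mathsf U_E$ satisfies
\begin{align}\label{eq:pfr}
d[A;\mathsf U_E]+d[B;\mathsf U_E]\le11\,d[A;B].
\end{align}
Also, $H(A+\mathsf U_E)=H(A\bmod E)+\frac1n\log|E|\ge H(A)$, which implies
\begin{align}\label{eq:quot}
H(A\bmod E)\le2d[A;\mathsf U_E],\qquad
\tfrac1n\log|E|\le H(A)+2d[A;\mathsf U_E].
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rank}]
\emph{Step 1: reduction.} Choose a homomorphism $\tau:\Z^D\to\R^n$ whose values
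on the standard basis are very small and are linearly independent over
$\mathbb Q$ modulo the rational span of the supports. Replace $X_k$ by
$X_k+\tau\xi_k(X_k)$. Then rescale both vectors by a common factor close to
one, to restore the power constraint. The entropies of $X_1$, $X_2$ and
$X_1+X_2$ are unchanged. By continuity the deficiency stays below $\delta_0$.

Let $\mathbb G$ be the free abelian group generated by the new supports. The
labels are now the images of the codewords under a homomorphism
$\mathbb G\to\Z^D$. It therefore suffices to find $\Gamma\subseteq\mathbb G$ of
rank at most $(1+\epsilon)n$ with $H(X_k\bmod\Gamma)\le\epsilon$. We divide
everything by $\sqrt P$. By Lemma~\ref{lem:base}, the pair is then
$\beta$-tight with $\beta=352\delta_0$. From here on $n$ is the actual block
length; we use only the resulting inequalities from
Section~\ref{sec:rigidity}.

Fix $\Theta>24$ and $\eta>0$ such that
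\[
\frac{\Theta+24}{\Theta-24}\Big(1+\frac\eta{\log2}\Big)\le1+\epsilon,\qquad
(\Theta+1)\eta\le\min\{\epsilon,1-\log2\}.
\]
Fix a power of two $k$ with $\log_2k\ge4/\eta$, and let $U,U'$ be independent
copies of $U_k$. For a subgroup $\Gamma\subseteq\mathbb G$, define
\[
\phi(\Gamma)=H(U\bmod\Gamma),\qquad
\sigma(\Gamma)=H(U+U'\bmod\Gamma)-\phi(\Gamma).
\]

\emph{Step 2: two estimates.} We claim that, for small enough $\delta_0$, every
subgroup satisfies
\begin{align}
\sigma(\Gamma)&\le\eta\quad\text{if }\phi(\Gamma)\le1,\label{eq:claim1}\\
\phi(2\Gamma)&\le\phi(\Gamma)+\log2+\eta .\label{eq:claim2}
\end{align}
For \eqref{eq:claim1}, put $\psi(s)=h(U+\sqrt s\,Z\,|\,U\bmod\Gamma)$. Then
\[
\psi(k)\le\half\log(6\pi ek),\qquad
\psi(1)\ge\half\log\big(2\pi e(1+2k)\big)-D_1(U)-\phi(\Gamma).
\]
By \eqref{eq:Usmooth}, $\psi(k)-\psi(1)\le2+4k\beta$. So some
$s\in\{1,2,4,\dots,k/2\}$ has $\psi(2s)-\psi(s)\le(2+4k\beta)/\log_2k$. With
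$T=(U\bmod\Gamma,\,U'\bmod\Gamma)$,
\begin{align*}
H_{2k}-H_k&\stackrel{(a)}{\ge}\sigma(\Gamma)+I(U;U+U'|T)\\
&\stackrel{(b)}{\ge}\sigma(\Gamma)+h(U+U'+\sqrt{2s}\,Z\,|\,T)-\psi(2s)\\
&\stackrel{(c)}{\ge}\sigma(\Gamma)+\half\log2+\psi(s)-\psi(2s).
\end{align*}
Step $(a)$ uses $H(U+U')\ge H(U+U'\bmod\Gamma)+H(U+U'|T)$. Step $(b)$ is data
processing. Step $(c)$ is \eqref{eq:epi} with $\lambda=\half$. By
\eqref{eq:growth},
\[
\sigma(\Gamma)\le(2k)^7\beta+(2+4k\beta)/\log_2k,
\]
which proves \eqref{eq:claim1} for small $\delta_0$.

For \eqref{eq:claim2}, note that $U-U'$ and $U'\bmod\Gamma$ together determine
$U+U'\bmod2\Gamma$. Hence
\[
\phi(2\Gamma)\le H(U+U'\bmod2\Gamma)\le I(U+U';U-U')+\phi(\Gamma).
\]
The mutual information equals $H(U+U')+H(U-U')-2H_k$. By \eqref{eq:Utight} and
Proposition~\ref{prop:dilates} with $q=2$, it is at most $\log2+\eta$ for small
$\delta_0$.

\emph{Step 3: choice of $\Gamma$.} Maximize
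$\Theta\sigma(\Gamma)-\phi(\Gamma)$ subject to $\phi(\Gamma)\le1$. Both
functions depend only on the intersection of $\Gamma$ with the finite set of
differences of support points of $U+U'$. Every maximizer thus contains a
maximizer generated by a subset of this finite set. So we can choose a
maximizer $\Gamma$ that is minimal under inclusion.

The group $\mathbb G$ gives the value zero. Therefore
$\phi(\Gamma)\le\Theta\sigma(\Gamma)\le\Theta\eta\le\epsilon$. Adding an
independent summand cannot lower entropy, so $X_1\bmod\Gamma$ and
$X_2\bmod\Gamma$ also have entropy at most $\epsilon$.

\emph{Step 4: the rank.} Let $2\Gamma\subseteq\Gamma'\subsetneq\Gamma$, and put
$g=\phi(\Gamma')-\phi(\Gamma)$. By \eqref{eq:claim2}, $\phi(\Gamma')\le1$. By
minimality, $\Gamma'$ is not a maximizer, and so
$\sigma(\Gamma')-\sigma(\Gamma)<g/\Theta$.

For a coset $\alpha$ of $\Gamma$, let $V_\alpha$ have the law of
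$U\bmod\Gamma'$ given $U\in\alpha$, translated into the $\mathbb F_2$-space
$\Gamma/\Gamma'$. Let $\alpha,\alpha'$ be independent copies of
$U\bmod\Gamma$. Then $\E H(V_\alpha)=g$. The argument of step $(a)$, carried
out in $\mathbb G/\Gamma'$, gives
\[
0\le\E\,d[V_\alpha;V_{\alpha'}]\le\sigma(\Gamma')-\sigma(\Gamma)<g/\Theta .
\]
In particular $g>0$. Fix $\alpha_0$ with
$\E\,d[V_\alpha;V_{\alpha_0}]\le g/\Theta$. The triangle inequality gives
$d[V_{\alpha_0};V_{\alpha_0}]\le2g/\Theta$. By \eqref{eq:pfr} there is a
subgroup $E\subseteq\Gamma/\Gamma'$ with
$d[V_{\alpha_0};\mathsf U_E]\le11g/\Theta$. Hence
$\E\,d[V_\alpha;\mathsf U_E]\le12g/\Theta$. Let $\Gamma''\subseteq\Gamma$ be
the preimage of $E$. Averaging \eqref{eq:quot} over $\alpha$ yields
\[
\phi(\Gamma'')-\phi(\Gamma)\le\frac{24}\Theta\,g,\qquad
\frac1n\log[\Gamma'':\Gamma']\le\Big(1+\frac{24}\Theta\Big)g .
\]
The first inequality shows that $\Gamma''\ne\Gamma'$.

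Start from $\Gamma'=2\Gamma$, where $g\le\log2+\eta$ by \eqref{eq:claim2}, and
repeat this step until $\Gamma$ is reached. The values of $g$ decrease
geometrically, so
\[
\frac{\operatorname{rank}\Gamma}n\,\log2=\frac1n\log[\Gamma:2\Gamma]
\le\frac{\Theta+24}{\Theta-24}\,(\log2+\eta)\le(1+\epsilon)\log2 .
\]
\end{IEEEproof}

\section{Discussions}\label{sec:discussions}

For $P\ge9$, the arithmetic weaknesses of lattice codes are shared by all codes
that compute the sum at the optimal rate. The duality of \cite{ZLG} corresponds
to the vector $v=(1,-1)$ in \eqref{eq:exact}. The other short integer vectors
give further constraints, and together with the sum-rate bound they form a
complete list.

Several questions remain open. When \eqref{eq:exact} fails, we have bounded
$\Csym$ but have not determined it. If $\omega(\delta)$ could be replaced by
$O(\delta)$, Theorem~\ref{thm:cost} would give the loss within a constant
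factor for all channels. Theorem~\ref{thm:rank} bounds the rank of the group,
but does not show that it is a discrete lattice with good packing properties.
Finally, our converse assumes equal powers with $P\ge9$, and that Decoder~1
recovers the real sum of the codewords. It makes no claim at lower power, or
when only a finite-field sum of the messages is required.

\end{document}
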